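# Instance-Optimal Publication of Arbitrary Location Statistics under Pure Differential Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

Location entropy is hard to publish privately because one user influences many locations. The usual remedy caps every user's activity, with no guarantee that the caps come close to the best attainable accuracy. We show that under pure differential privacy caps are unnecessary, for every bounded real statistic computed from the data of a single location. We give one $\epsilon$-private mechanism for $d$ locations that competes with all private mechanisms tailored to the input. On every dataset, and at every tolerance above a chosen resolution, it misses with high probability at most eight times as many locations as the best competitor. The competitor has a polylogarithmically smaller budget and is evaluated on the worst dataset obtained by certain minimal erasures of visits. Our tolerance is larger than the competitor's by a factor $O(\log d/\log\log d)$, and we prove that this factor is optimal, even for sums. The mechanism takes exponential time. We also show that the theorem does not extend to $(\epsilon,\delta)$-privacy: for polynomially small $\epsilon$, a specially constructed statistic forces a budget loss of $d^{1/6}$, up to logarithmic factors.

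**Keywords:** Differential Privacy, Location Entropy, Instance Optimality

## 1. Introduction

Holders of mobility data often want to publish one number per location. It may be the number of visits, the median length of a stay, or the location entropy (LE), which measures how evenly the visits are spread over visitors. User-level differential privacy (DP) [9] requires that the whole table hide each user's complete history.

To, Nguyen and Shahabi [23] identified the main obstacle for LE: one user affects every location she visits. Their Limit algorithm keeps at most $M$ locations per user and $C$ visits per location, and adds noise proportional to $M$. Small caps discard data and large caps add noise, so the caps are chosen by experiment. This leaves open how accurately a given dataset can be published by *any* private mechanism, and whether one mechanism attains that accuracy on all datasets.

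For a single number these questions are well understood [2, 6, 11, 18]. With many locations, users must also divide their privacy budgets, and a good division is uneven. A user may be negligible at thousands of locations and essential at one. For a nonlinear statistic, the places where she is essential depend on other users' private data.

We answer both questions for pure DP and every bounded statistic. We first give a Hall-type condition. A set of locations is *diffuse* if no group of users can move the statistic at many of them, relative to the size of the group. Any set that a private mechanism publishes accurately, on a small neighborhood of the dataset, must be diffuse (Theorem 1).

We then give an algorithm, termed Repair, that publishes every diffuse set without being told what the set is. Its errors inside the set are limited to a small fraction of the number of locations outside it. The resulting mechanism is instance optimal up to polylogarithmic factors (Theorem 5). For any integer $r\ge1$, it loses a factor $O(r)$ in error and $\tilde O(d^{1/r})$ in budget. We prove that this trade-off is necessary, up to the constant in the exponent (Theorem 7). For LE, we obtain a guarantee in terms of users' shares of visits, with no caps (Corollary 1).

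It is natural to hope for the same theorem under $(\epsilon,\delta)$-DP, where the competitor may use Gaussian noise. We show that it is false when $\epsilon$ is polynomially small (Theorem 6). All our results concern attainable accuracy. Repair enumerates subsets of users and is not efficient.

Section 2 defines the problem and Section 3 collects standard tools. Section 4 proves the main theorem. Section 5 treats $(\epsilon,\delta)$-DP. Section 6 evaluates the trade-off and the case of LE. Sections 7 and 8 discuss related work and conclude.

## 2. Problem Definition

Let $L$ be a public set of $d\ge2$ locations. A user has an identifier and a record, which holds at most one *entry* per location and may be empty. For LE, the entry is the number of her visits. A dataset $X$ is a finite set of users with distinct identifiers. Two datasets are *neighbors* if one is obtained from the other by adding a user.

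A *statistic* is a family $(f_l)_{l\in L}$, where $f_l(X)\in[0,R]$ depends only on the entries at $l$ and their owners. We assume no monotonicity, no sensitivity bound, and no limit on the number of entries of a user. The *error* of a mechanism $\mathcal A$ at $l$ on $X$ is $|\mathcal A_l(X)-f_l(X)|$.

**Definition 1 (Diffuse sets).** A set $W\subseteq X$ *moves* $l$ at tolerance $t$ if $|f_l(X\setminus V)-f_l(X)|>t$ for some $V\subseteq W$. Let $N_t(W)$ be the set of locations that $W$ moves. A set $G\subseteq L$ is *$(\gamma,t)$-diffuse* if
$$|N_t(W)\cap G|\le\gamma|W|\qquad\text{for all }W\subseteq X .$$

A mechanism tailored to $X$ could simply print the correct answers. As usual in instance optimality, we therefore require a competitor to be accurate near $X$ as well.

**Definition 2 (Thinning).** A *thinning* of $X$ erases, at each location $l$, the entries of some set $V_l$ of users. It is a *$t$-thinning* if $|f_l(X\setminus V)-f_l(X)|\le t$ for every $l$ and every proper subset $V\subsetneq V_l$.

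Thus a $t$-thinning stops erasing at a location no later than the moment its statistic leaves the tolerance. Our benchmark is
$$\mathrm{OPT}(X,t,\epsilon^*)=\inf_{\mathcal A}\ \max_{Y}\ \mathbb E\,\#\{l:\ |\mathcal A_l(Y)-f_l(Y)|>t/2\}.$$
Here $Y$ ranges over the $t$-thinnings of $X$, and $\mathcal A$ ranges over all $\epsilon^*$-DP mechanisms, including those designed for this $X$ and $t$.

| Symbol | Meaning |
|---|---|
| $L$, $d$ | the set of locations and its size |
| $f_l$, $R$ | the statistic at $l$ and its range |
| $N_t(W)$ | the locations moved by $W$ at tolerance $t$ |
| $\epsilon$, $\epsilon^*$ | our budget and the competitor's budget |
| $r$, $J$, $\beta$ | number of rounds, number of scales, failure probability |

*Table 1: Notation.*

## 3. Preliminaries

### 3.1 Shannon Entropy

Logarithms are natural, and $h_2$ is the binary entropy function. If $p_{l,u}$ is user $u$'s share of the visits to $l$, the LE of $l$ is $H(l)=-\sum_u p_{l,u}\ln p_{l,u}$. It is $0$ if $l$ has no visitor. Suppose the visitors are split into two groups with shares $1-m$ and $m$ and entropies $H'$ and $H''$. Then
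$$H(l)=(1-m)H'+mH''+h_2(m).\tag{1}$$

### 3.2 Differential Privacy

A mechanism is *$(\epsilon,\delta)$-DP* if $\Pr[\mathcal A(X)\in E]\le e^\epsilon\Pr[\mathcal A(X')\in E]+\delta$ for all neighbors $X,X'$ and all events $E$. It is *$\epsilon$-DP*, or *pure*, if $\delta=0$. We use the following facts [10, 21].

- Pure budgets add under adaptive composition. Removing $k$ users changes the output probabilities of an $\epsilon$-DP mechanism by a factor of at most $e^{k\epsilon}$.
- *Exponential mechanism.* Let $\pi$ be independent of the data, and let $S(X,y)$ change by at most $\kappa$ between neighbors. Drawing $y$ with probability proportional to $\pi(y)e^{S(X,y)}$ is $2\kappa$-DP.
- For $\ell_1$-sensitivity $\Delta$, Laplace noise of scale $\Delta/\epsilon$ gives $\epsilon$-DP.
- For $\ell_2$-sensitivity $\Delta$ and $\epsilon<1$, Gaussian noise of standard deviation $\Delta\sqrt{2\ln(1.25/\delta)}/\epsilon$ gives $(\epsilon,\delta)$-DP.

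## 4. Private Publication of Location Statistics

We first show that diffuseness is necessary. We then show that, up to the stated losses, it is sufficient.

### 4.1 Which Locations Can Be Published

**Theorem 1.** *Fix a dataset $X$ and $t,\epsilon^*>0$.*

*(a) Suppose an $\epsilon^*$-DP mechanism has, on every $t$-thinning of $X$ and at each location of $G$, error at most $t/2$ with probability at least $3/4$. Then $G$ is $(8\epsilon^*,t)$-diffuse.*

*(b) Some $(8\epsilon^*,t)$-diffuse set $G$ satisfies $|L\setminus G|\le4\,\mathrm{OPT}(X,t,\epsilon^*)$.*

*Proof.* Let $\mathcal A$ be $\epsilon^*$-DP, and let $W$ move every location of a nonempty set $Q$. For $l\in Q$, choose an inclusion-minimal $V_l\subseteq W$ with $|f_l(X\setminus V_l)-f_l(X)|>t$. Draw $\omega\in\{0,1\}^Q$ uniformly. Let $Y^\omega$ be obtained by erasing the entries of $V_l$ at $l$ whenever $\omega_l=1$. This is a $t$-thinning.

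Removing $W$ from any $Y^\omega$ gives the same dataset $X\setminus W$. So the law of $\mathcal A(Y^\omega)$ has density at most $e^{\epsilon^*|W|}$ with respect to one fixed law. Hence $I(\omega;\mathcal A(Y^\omega))\le\epsilon^*|W|$.

Guess $\omega_l$ by rounding the answer at $l$ to the nearer of $f_l(X)$ and $f_l(X\setminus V_l)$. A wrong guess implies an error above $t/2$. Let $q_l$ be the probability of a wrong guess, and let $\bar q$ be its average over $Q$. Independence of the bits, Fano's inequality and convexity give
$$\epsilon^*|W|\ \ge\ \sum_{l\in Q}\bigl(\ln2-h_2(q_l)\bigr)\ \ge\ 2|Q|\bigl(\tfrac12-\bar q\bigr)^2 .\tag{2}$$

For (a), take $Q=N_t(W)\cap G$. Then $\bar q\le1/4$, so (2) gives $|Q|\le8\epsilon^*|W|$.

For (b), put $\gamma=8\epsilon^*$ and let $W_0$ maximize $|N_t(W)|-\gamma|W|$. Set $Q=N_t(W_0)$ and $G=L\setminus Q$. Since $N_t$ is monotone, every $W$ satisfies
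$$|N_t(W)\cap G|\le|N_t(W\cup W_0)|-|N_t(W_0)|\le\gamma|W|.$$
Thus $G$ is diffuse. Comparing $W_0$ with the empty set gives $|Q|\ge\gamma|W_0|$. If $Q$ is nonempty, (2) yields $\bar q\ge1/4$. So on some $Y^\omega$, the mechanism $\mathcal A$ has at least $|Q|/4$ errors above $t/2$ in expectation. ∎

### 4.2 Publishing at a Fixed Tolerance

#### 4.2.1 Repair Algorithm

We would like to score a candidate table by its number of wrong answers, but one user can change that number by $d$. Line 5 of Algorithm 1 replaces it by a max–min score of low sensitivity.

A single draw with this score may leave a small fraction of the answers wrong. Each later round therefore starts from a distribution that rarely changes an answer, so it pays only for the locations that still need repair. The threshold rises in each round. As a result, an answer that was acceptable before stays acceptable unless its location is moved.

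**Algorithm 1: Repair**

1. Input: dataset $X$, budget $\epsilon$, tolerance $t$, number of rounds $r$, failure probability $\beta$.
2. Set $\mathcal T=\{0,t,2t,\dots\}\cap[0,R]$ and $y^0=0\in\mathcal T^L$. Set
$$\Lambda=\ln\frac{e(d+1)|\mathcal T|r}{\beta},\qquad\eta=4d^{1/r}\Lambda,\qquad\kappa=\frac{\epsilon}{2r}.$$
3. For $i=1,\dots,r$, perform Lines 4–6.
4. Let $\pi_i$ be the distribution on $\mathcal T^L$ with independent coordinates, where coordinate $l$ keeps $y^{i-1}_l$ with probability $d/(d+1)$ and is otherwise uniform on $\mathcal T$.
5. Let $e_i(Z,y)=\#\{l:|y_l-f_l(Z)|>2it\}$ and
$$S_i(X,y)=\max_{Y\subseteq X}\ \min_{Z\subseteq Y}\ \bigl[-\eta\,e_i(Z,y)+\kappa|Y\setminus Z|-\kappa|X\setminus Y|\bigr].$$
6. Draw $y^i$ with probability proportional to $\pi_i(y)\,e^{S_i(X,y)}$.
7. Publish $y^r$.

#### 4.2.2 Privacy Guarantee of Repair

**Theorem 2.** *Algorithm 1 is $\epsilon$-DP.*

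*Proof.* Fix $i$ and $y$, and put $\psi(Y)=\min_{Z\subseteq Y}[-\eta\,e_i(Z,y)+\kappa|Y\setminus Z|]$. Then
$$S_i(X,y)=\max_{Y\subseteq X}\bigl[\psi(Y)-\kappa|X\setminus Y|\bigr].$$
Restricting the minimum to sets without $u$ gives $\psi(Y)\le\psi(Y\setminus\{u\})+\kappa$ for $u\in Y$.

Let $X'=X\cup\{u\}$. Using the same $Y$ for both datasets gives $S_i(X',y)\ge S_i(X,y)-\kappa$. Conversely, let $Y\subseteq X'$. If $u\notin Y$, its value is at most $S_i(X,y)-\kappa$. If $u\in Y$, its value is at most
$$\psi(Y\setminus\{u\})+\kappa-\kappa|X\setminus Y|\le S_i(X,y)+\kappa .$$
So the score has sensitivity $\kappa$. Each round is $2\kappa$-DP, and $2\kappa r=\epsilon$. ∎

#### 4.2.3 Accuracy of Repair

The following lemma limits the damage that locations outside a diffuse set can do inside it.

**Lemma 1.** *Let $g$ map the subsets of $X$ into $[-\Omega,0]$, and let $0\le\xi\le\kappa/2$. Define*
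$$F^\pm=\max_{Y\subseteq X}\ \min_{Z\subseteq Y}\ \bigl[g(Z)+(\kappa\pm\xi)|Y\setminus Z|-(\kappa\mp\xi)|X\setminus Y|\bigr].$$
*Then $F^+-F^-\le8\xi\Omega/\kappa$.*

*Proof.* Let $Y$ attain the maximum in $F^+$. The choice $X$ in the outer maximum shows $F^+\ge-\Omega$. The choice $Z=Y$ in the inner minimum shows $F^+\le-(\kappa-\xi)|X\setminus Y|$. Hence $|X\setminus Y|\le2\Omega/\kappa$.

For this $Y$, let $Z$ attain the inner minimum in $F^-$. Then $g(Z)+(\kappa-\xi)|Y\setminus Z|\le g(Y)\le0$, so $|Y\setminus Z|\le2\Omega/\kappa$.

At the pair $(Y,Z)$, the bracket of $F^+$ is at least $F^+$, and the bracket of $F^-$ is at most $F^-$. The two brackets differ by $2\xi(|Y\setminus Z|+|X\setminus Y|)\le8\xi\Omega/\kappa$. ∎

**Theorem 3.** *Put $K_1=256\,r\,d^{1/r}\Lambda$. Let $G$ be $(\gamma,t)$-diffuse for $X$, with $\gamma\le\epsilon/K_1$. With probability at least $1-\beta$, Algorithm 1 has error above $(2r+1)t$ at no more than $(K_1\gamma/\epsilon)\,|L\setminus G|$ locations of $G$.*

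*Proof.* Put $B=L\setminus G$ and $\xi=\eta\gamma$. The bound on $\gamma$ gives $\xi\le\kappa/32$. Define
$$m_i(y)=\#\{l\in G:\ |y_l-f_l(X)|>(2i+1)t\},\qquad m_i=m_i(y^i).$$
Then $m_0\le d$, and we must bound $m_r$.

*One round.* Condition on $y^{i-1}$. Define $y^*\in\mathcal T^G$ as follows. If $|y^{i-1}_l-f_l(X)|\le(2i-1)t$, keep $y^{i-1}_l$. Otherwise take a grid point within $t$ of $f_l(X)$. This changes at most $m_{i-1}$ coordinates, so the marginal of $\pi_i$ on $G$ satisfies
$$\pi_i(y^*)\ge e^{-1}\bigl((d+1)|\mathcal T|\bigr)^{-m_{i-1}}.\tag{3}$$

Write $y=(y_G,y_B)$, and split $e_i=e^G+e^B$ by location. Let $Z\subseteq X$. By diffuseness, all but at most $\gamma|X\setminus Z|$ locations of $G$ have $|f_l(Z)-f_l(X)|\le t$. The triangle inequality then gives
$$e^G(Z,y_G)\ge m_i(y)-\gamma|X\setminus Z|,\qquad e^G(Z,y^*)\le\gamma|X\setminus Z|.$$
For $Z\subseteq Y\subseteq X$ we have $|X\setminus Z|=|X\setminus Y|+|Y\setminus Z|$. Therefore, with $g(Z)=-\eta\,e^B(Z,y_B)$ in Lemma 1,
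$$S_i(X,(y_G,y_B))\le-\eta\,m_i(y)+F^+,\qquad S_i(X,(y^*,y_B))\ge F^- .$$
Here $\Omega=\eta|B|$. So $F^+-F^-\le\eta b$, where $b=8\xi|B|/\kappa$.

Now condition also on $y^i_B=y_B$. Since $\pi_i$ is a product distribution, the conditional probability of $y_G$ is at most
$$\frac{\pi_i(y_G)\,e^{S_i(X,(y_G,y_B))}}{\pi_i(y^*)\,e^{S_i(X,(y^*,y_B))}}\ \le\ \frac{\pi_i(y_G)}{\pi_i(y^*)}\,e^{-\eta m_i(y)+\eta b}.$$
Multiplying by $e^{\eta m_i(y)}$ and summing gives $\mathbb E\,e^{\eta m_i}\le e^{\eta b}/\pi_i(y^*)$. By (3) and Markov's inequality, with probability at least $1-\beta/r$,
$$m_i\le\frac{\Lambda(m_{i-1}+1)}{\eta}+b=\frac{m_{i-1}+1}{4d^{1/r}}+b .$$

*All rounds.* With probability at least $1-\beta$, this recursion holds for every $i$. Unrolling it gives
$$m_r\le\tfrac14+\tfrac13+\tfrac43b .$$
As $m_r$ is an integer, either $m_r=0$ or $\tfrac5{12}m_r\le\tfrac43b$. In both cases $m_r\le4b=(K_1\gamma/\epsilon)|B|$. ∎

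### 4.3 Publishing at All Tolerances

The attainable tolerance varies between locations and is not known in advance. Algorithm 2 runs Repair at $J$ scales and lets each run adjust the previous answer by a bounded amount.

**Algorithm 2: Repair-All**

1. Input: dataset $X$, budget $\epsilon$, integers $r,J\ge1$, failure probability $\beta$.
2. Set $t_j=R2^{-j}$, $a_j=(2r+1)t_j$ and $z^0=0$.
3. For $j=1,\dots,J$, perform Lines 4–5.
4. Let $y$ be the output of Repair$(X,\epsilon/J,t_j,r,\beta/J)$.
5. For each $l$, let $z^j_l$ be the point of $[z^{j-1}_l-a_{j-1},\,z^{j-1}_l+a_{j-1}]$ nearest to $y_l$.
6. Publish $z^J$.

From now on, put
$$K=256\,J^2\,r\,d^{1/r}\ln\frac{e(d+1)(2^J+1)rJ}{\beta}.$$

**Theorem 4.** *Algorithm 2 is $\epsilon$-DP. Let $t\ge R2^{-J}$, and let $G$ be $(\gamma,t)$-diffuse for $X$ with $\gamma\le\epsilon/K$. With probability at least $1-\beta$, the error exceeds $18rt$ at no more than $(K\gamma/\epsilon)\,|L\setminus G|$ locations of $G$.*

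*Proof.* Privacy follows from Theorem 2 by composition. All outputs lie in $[0,R]$, so we may assume $t<R$. Let $j\ge0$ be the largest index with $t_j\ge t$. Then $t_j\le2t$, and $G$ is $(\gamma,t_i)$-diffuse for every $i\le j$.

Apply Theorem 3 to runs $1,\dots,j$. Each has budget $\epsilon/J$ and $K_1\le K/J^2$. With probability at least $1-\beta$, at all but $(K\gamma/\epsilon)|L\setminus G|$ locations of $G$, every run $i\le j$ has error at most $a_i$.

At such a location, $|z^i_l-f_l(X)|\le a_i$ for $i\le j$, by induction. Indeed, the interval in Line 5 contains $f_l(X)$, so projecting onto it does not increase the error. The remaining runs shift the answer by at most $a_j+a_{j+1}+\dots\le2a_j$. The final error is at most $3a_j\le18rt$. ∎

We can now state the main result.

**Theorem 5 (Instance optimality).** *Consider any statistic with range $[0,R]$, any dataset $X$, any $t\ge R2^{-J}$ and any $\epsilon^*\le\epsilon/(8K)$. The $\epsilon$-DP Algorithm 2 has the following guarantees, each with probability at least $1-\beta$.*

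*(a) Its error exceeds $18rt$ at no more than $8\,\mathrm{OPT}(X,t,\epsilon^*)$ locations.*

*(b) Let $G$ be any set that an $\epsilon^*$-DP competitor publishes accurately in the sense of Theorem 1(a). Then its error exceeds $18rt$ at no more than $(8K\epsilon^*/\epsilon)\,|L\setminus G|$ locations of $G$.*

*Proof.* For (b), apply Theorem 1(a) and then Theorem 4 with $\gamma=8\epsilon^*$. For (a), take $G$ from Theorem 1(b). By Theorem 4, at most $|L\setminus G|$ locations of $G$ have error above $18rt$. The total is at most $2|L\setminus G|\le8\,\mathrm{OPT}(X,t,\epsilon^*)$. ∎

For $d\ge16$, take $r=\lceil\ln d/\ln\ln d\rceil$. Then $d^{1/r}\le\ln d$, and $K$ is polynomial in $J$ and $\ln(d/\beta)$. Neither factor depends on the number of users or on their activity. The same output serves every $t$, so the theorem controls all quantiles of the error, down to the resolution $R2^{-J}$.

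## 5. Relaxation to Approximate Privacy

With Gaussian noise, a tailored competitor can exploit the $\ell_2$ norm of a user's influence. We show that no single mechanism can keep up with all such competitors.

**Theorem 6.** *Let $w$ be a sufficiently large prime, and let $P\le w^{1/20}$ be a prime. Put*
$$D=\lfloor\sqrt w\rfloor,\qquad d=Dw,\qquad\epsilon=\frac{w^{-3/4}}{100P^2},\qquad\delta=\frac1{100P^2w}.$$
*There are a statistic with range $[0,1]$ on $d$ locations and a family $\mathcal F$ of datasets, each with $\mathrm{poly}(w)$ users, with the following properties.*

*(a) Each $X\in\mathcal F$ has an $(\epsilon^*,\delta)$-DP mechanism with $\epsilon^*=O(P\ln w/w)$. On every thinning of $X$, all its errors are at most $2/P$ with probability at least $1-2/d$.*

*(b) Every $(\epsilon,\delta)$-DP mechanism has, for some $X\in\mathcal F$ and some location, error at least $1/2$ with probability greater than $1/4$.*

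Here $\epsilon/\epsilon^*=\Omega(d^{1/6}/(P^3\ln d))$, and the errors differ by a factor $P/4$. Taking $P$ polylogarithmic rules out an analogue of Theorem 5 with factors polylogarithmic in $d$, $1/\epsilon$, $1/\delta$ and the number of users.

In the construction, the competitor discards a few overactive users. Their identity at each location is controlled by a group too small to affect the output of a private mechanism.

### 5.1 Construction

The locations are the lines of the plane $\mathbb F_w^2$ in $D$ fixed directions. Choose pairwise linearly independent vectors $v_1,\dots,v_D\in\mathbb F_P^m$, with $P^m\le P^2D$. Write $v_l$ for the vector assigned to the direction of $l$.

**Ordinary users.** There is a user $(x,\tau)$ for every point $x$ and every $\tau\in\mathbb F_P^m$. She stores one bit at each of the $D$ lines through $x$.

**Gate users.** Every line $l$ has a selector $s_l\in\mathbb F_P$ and $a=\lceil\sqrt{Dw}\rceil$ gate users with identical records. They have an entry at every line $l'$ not parallel to $l$. The entry contains $s_l$ and one pad bit for each ordinary user at the point $l\cap l'$.

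The *plain bit* of $(x,\tau)$ at $l$ is her stored bit plus her pads at $l$ from the other $D-1$ lines through $x$, modulo 2. For $j\in\mathbb F_P$, the *$j$th live user* of $l$ at $x\in l$ is the one with
$$\tau=j\,v_l+\sum_{l'\ni x,\ l'\ne l}s_{l'}v_{l'} .$$
This definition does not involve $s_l$. The user at $x$ with $\tau=\sum_{l\ni x}s_lv_l$ is called *active*. She is the $s_l$th live user of every line $l$ through $x$. By pairwise independence, every other user is live for at most one line.

The family $\mathcal F$ consists of all choices of selectors, pads and stored bits.

**The statistic.** Suppose the entries at $l$ are those of a thinning of some member of $\mathcal F$. For $x\in l$, let $\lambda_x$ be the minimum, over the other lines through $x$, of the fraction of their gate users whose entry at $l$ remains. Define
$$f_l=\frac1{Pw}\sum_{x\in l}\lambda_x\cdot\bigl(\text{sum of the plain bits of the live users at }x\text{ whose entry at }l\text{ remains}\bigr).$$
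When $\lambda_x>0$, the required selectors and pads can be read from the entries at $l$. So $f_l$ depends only on those entries. On all other inputs, set $f_l=0$.

### 5.2 Proof of Theorem 6

*Part (a).* The competitor keeps only the input entries that agree with $X$, and discards those of the active users. It evaluates $f$ and adds Gaussian noise of standard deviation $1/(2P\sqrt{\ln d})$.

On a thinning of $X$, discarding changes each value by at most $1/P$. All noise terms are at most $1/P$ in absolute value with probability at least $1-2/d$.

A remaining ordinary user changes one value by at most $1/(Pw)$. A gate user changes at most $Dw$ values, each by at most $1/(aw)$. The $\ell_2$-sensitivity is therefore at most $1/w$, which gives the stated $\epsilon^*$.

*Part (b).* Suppose $\mathcal A$ is $(\epsilon,\delta)$-DP and has error below $1/2$ with probability at least $3/4$, at every location of every $X\in\mathcal F$. Let $g_l$ indicate that its answer at $l$ is at least $1/2$.

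Draw a dataset as follows, identifying $\mathbb F_P$ with $\{0,\dots,P-1\}$. Selectors and pads are uniform and independent. Each line independently draws a uniform index $j_l$ and a bias $\theta_l$ with density $1/(\pi\sqrt{\theta(1-\theta)})$ on $(0,1)$. At each $x\in l$, the plain bit of the $j$th live user is

- $1$ if $j<j_l$;
- $0$ if $j>j_l$;
- an independent Bernoulli$(\theta_l)$ bit $\xi_{l,x}$ if $j=j_l$.

Users who are not live have plain bit $0$. The plain bits and pads determine the stored bits.

*Step 1: the mechanism cannot avoid the active users.* Fix $l$. Let $\Phi(j,\theta,s)$ be the mean of $g_l$ when $j_l=j$, $\theta_l=\theta\in[0,1]$ and $s_l=s$.

Remove the gate users of $l$. The selector $s_l$ affects the remaining data only through the bits stored at lines $l'\ne l$ by users at the point $l\cap l'$. Each of these bits is masked by its own pad, held only by the removed users. So the law of the remaining dataset does not depend on $s_l$. Let $\Phi_0(j,\theta)$ be the mean of $g_l$ on this dataset. Each removal changes a probability by at most $2\epsilon+\delta$, so
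$$|\Phi(j,\theta,s)-\Phi_0(j,\theta)|\le a(2\epsilon+\delta)\le\frac1{16P}.$$

The parameters $(j,1)$ and $(j+1,0)$ give the same law. The parameters $(0,0)$ give $f_l=0$, and $(P-1,1)$ give $f_l=1$. Telescoping and the accuracy assumption yield
$$\sum_j\bigl(\Phi_0(j,1)-\Phi_0(j,0)\bigr)\ge\frac12-\frac1{8P}.$$
Consequently,
$$\sum_j\bigl(\Phi(j,1,j)-\Phi(j,0,j)\bigr)\ge\frac14 .\tag{4}$$

*Step 2: the output is correlated with their bits.* Put
$$\varphi_{l,x}=\mathbf 1[j_l=s_l]\,\frac{\xi_{l,x}-\theta_l}{\sqrt{\theta_l(1-\theta_l)}} .$$
Differentiating the Bernoulli product measure gives
$$\partial_\theta\Phi(j,\theta,j)=\frac{\mathbb E\bigl[g_l\sum_{x\in l}(\xi_{l,x}-\theta)\ \big|\ j_l=s_l=j,\ \theta_l=\theta\bigr]}{\theta(1-\theta)} .$$
The event $j_l=s_l=j$ has probability $1/P^2$. Integrating against the density of $\theta_l$ and using (4), we get
$$\mathbb E\Bigl[g_l\sum_{x\in l}\varphi_{l,x}\Bigr]\ge\frac1{4\pi P^2}.\tag{5}$$

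*Step 3: privacy bounds this correlation.* Fix $x$ and put $T=\sum_{l\ni x}g_l\varphi_{l,x}$. Condition on all variables defining the dataset except the bits $\xi_{l,x}$ with $j_l=s_l$. These bits are independent and affect only the record of the active user at $x$.

Let $T'$ be the same sum when $\mathcal A$ is run without that user. Its output is then independent of these bits, so $\mathbb ET'=0$ and $\mathbb ET'^2\le D$. For fixed bits, $|T|$ and $|T'|$ are at most $\sum_{l\ni x}|\varphi_{l,x}|$, whose mean is at most $D$. Integrating the privacy inequality over the upper and lower tails gives
$$\mathbb ET\le\mathbb ET'+(e^\epsilon-1)\,\mathbb E|T'|+2\delta D\le2\epsilon\sqrt D+2\delta D .$$

Sum this bound over the $w^2$ points, and sum (5) over the $Dw$ lines. We obtain
$$\frac1{4\pi P^2}\le\frac{2\epsilon w}{\sqrt D}+2\delta w\le\frac{0.05}{P^2},$$
a contradiction. ∎

## 6. Performance Evaluation

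We return to pure DP. Our evaluation is analytical.

### 6.1 Privacy–Utility Trade-off (Varying $r$)

Theorem 5 loses a factor $O(r)$ in error and $\tilde O(d^{1/r})$ in budget. This trade-off is unavoidable, even when each statistic is a sum of nonnegative entries.

**Theorem 7.** *Let $r\ge1$ and $q\ge8r^2\ln(3r)$ be integers. Let $d=q^{r+1}$ and $\epsilon\le1$. Let $f_l$ be the sum of the entries at $l$, clipped to $[0,r]$. There is a family of datasets with nonnegative entries that has the following properties.*

*(a) Each member has an $\epsilon^*$-DP mechanism with $\epsilon^*=32r^2\epsilon\ln d/q$. On every thinning of that member, all its errors are at most $2$ with probability at least $1-1/d$.*

*(b) Every $\epsilon$-DP mechanism has, on some member, an error of at least $r/2$ with probability at least $2/3$.*

*Proof.* A member is given by a chain $L=L_0\supset L_1\supset\dots\supset L_r$ with $|L_j|=d_j=q^{r+1-j}$. For $1\le j\le r$, it has a group $U_j$ of $\lfloor d_j/(8r^2\epsilon)\rfloor$ users. Each of them has the entry $1/|U_j|$ at every location of $L_j$. Thus $f_l$ is the largest $j$ with $l\in L_j$. Note that $|U_j|\ge d_j/(16r^2\epsilon)$.

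For (a), the competitor sums the input entries that agree with the member. It counts $U_j$ only at locations of $L_{j+1}$, where $L_{r+1}=\emptyset$. On a thinning, this omits at most $1$ at each location. The $\ell_1$-sensitivity is at most
$$\max_{j<r}\frac{d_{j+1}}{|U_j|}\le\frac{16r^2\epsilon}{q}.$$
Laplace noise of scale $1/(2\ln d)$ gives the stated budget. Each noise term exceeds $1$ in absolute value with probability $d^{-2}$.

For (b), draw the chain uniformly. Let $\phi_j$ be the fraction of $L_j$ where the answer is at least $r/2$. If all errors are below $r/2$, then $\phi_r=1$ and $\phi_0\le1/q\le1/2$. Hence the event
$$E_j=\{\phi_j-\phi_{j-1}\ge1/(2r)\}$$
holds for some $j$.

Suppose the mechanism is run on $U_1\cup\dots\cup U_{j-1}$ alone. Given its output and $L_{j-1}$, the set $L_j$ is a uniform subset of $L_{j-1}$ of size $d_j$. Hoeffding's inequality for sampling without replacement [15] bounds the probability of $E_j$ by $\exp(-d_j/(2r^2))$.

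The omitted groups contain at most $d_j/(4r^2\epsilon)$ users. On the full dataset, group privacy therefore gives
$$\Pr[E_j]\le\exp\bigl(-d_j/(4r^2)\bigr)\le\frac1{3r}.$$
A union bound shows that all errors are below $r/2$ with probability at most $1/3$. This holds on average over chains, and hence for some chain. ∎

Fix a constant $c$. For large $d$, take $q=\lceil(\ln d)^{c+4}\rceil$ and $r+1=\lfloor\ln d/\ln q\rfloor$, and pad with unused locations. Then $\epsilon/\epsilon^*\ge(\ln d)^c$, while the error factor is $\Omega(\log d/\log\log d)$. So for a polylogarithmic loss in budget, the error factor in Theorem 5 has the optimal order.

### 6.2 Results for Location Entropy

Let $N\ge3$ be a public bound on the number of users, and let $1\le k\le N$. We publish
$$f_l=\max\{H(l),\ln k\},$$
clipped at $R=\ln N$, with $J=\lceil\log_2N\rceil$. The floor $\ln k$ plays the role of the suppression threshold in [23]. A location with at most $k$ visitors can never be moved, so it belongs to a diffuse set at no cost.

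**Corollary 1.** *Let $X$ have at most $N$ users, and let $\alpha\ge1/N$. Let $G$ consist of all locations with at most $k$ visitors, together with a set $G'$ of other locations. Suppose each $l\in G'$ has a set $T_l$ of visitors holding at least a $1-\alpha$ share of its visits, such that every user $u$ satisfies*
$$\sum_{l\in G':\,u\in T_l}p_{l,u}\le s,\qquad\text{where } s\le\alpha\epsilon/K .$$
*With probability at least $1-\beta$, Algorithm 2 has error at most $108\,r\alpha\ln N$ at all but $\frac{Ks}{\alpha\epsilon}|L\setminus G|$ locations of $G$.*

*Proof.* The claim is trivial if $\alpha\ge1/2$. Otherwise, put $t=6\alpha\ln N$. By (1), removing visitors with total share $m\le2\alpha$ changes $H(l)$ by at most
$$m\ln N+h_2(m)\le m\ln(eN/m)\le t .$$
So a set $W$ that moves $l\in G'$ holds a share above $2\alpha$ there. In particular, $W\cap T_l$ holds a share above $\alpha$. Summing over the moved locations gives $\alpha|N_t(W)\cap G|\le s|W|$. Thus $G$ is $(s/\alpha,t)$-diffuse, and Theorem 4 applies. ∎

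The corollary charges a user for her shares, so visits to popular locations are cheap. Visitors holding a total share of $\alpha$ at each location may be arbitrarily active. The algorithm is told none of $G'$, $T_l$, $\alpha$ and $s$.

For example, suppose every user happens to visit at most $M$ locations, at most $C$ times each. Then we may take $G=L$ and $s=MC/k$. For $\epsilon\le1$ and the choice of $r$ following Theorem 5, all errors are $\tilde O(MC/(\epsilon k))$. Up to logarithmic factors, this is the noise scale of the Limit-CB algorithm of [23]. That algorithm takes $M$ and $C$ as inputs and targets a weaker notion of privacy.

## 7. Related Work

**Contribution bounding** is the standard approach to user-level aggregation [23, 24]. Amin et al. [1] analyze its bias and variance. Liu et al. [19] privately choose a clipping threshold for histograms that competes with the best threshold in hindsight, and note that they do not claim optimality among all mechanisms. Individual accounting [5, 12, 17] lets users spend their budgets on different queries, with charges computed from each user's own record and the published outputs.

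**Instance optimality** for a single real value is achieved by inverse sensitivity [2] and its deletion-based variants [6, 11]. Linder et al. [18] handle arbitrary black-box real functions. For $d$-dimensional means, Huang et al. [16] obtain an optimality ratio of order $\sqrt d$, and Dick et al. [6] ask for a high-dimensional version of their subset-based guarantee. Our neighborhoods consist of subsets of the data when there is one location. With many locations they erase individual entries, so our benchmark differs from deleting whole users. To our knowledge, no earlier result gives polylogarithmic factors for arbitrary statistics over many overlapping groups.

**Techniques.** The max–min score builds on Lipschitz extensions and sensitivity preprocessing [7, 18, 20]. Correcting a shrinking set of answers over several rounds has been used for counting queries [13, 14]. Theorem 1 is a packing argument in the style of [8]. Steps 2 and 3 of the proof of Theorem 6 are fingerprinting arguments [4, 22]. The Laplace and Gaussian competitors are standard, and private entropy computation goes back to [3].

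## 8. Conclusions

Under pure DP, one combinatorial condition governs the publication of any bounded per-location statistic, up to the factors stated above. A single mechanism without contribution caps attains it on every dataset. Its error factor $\Theta(\log d/\log\log d)$ is optimal when the loss in budget is polylogarithmic.

Three questions remain open. We do not give a polynomial-time version, even for LE. We do not know the best powers of the logarithms in $K$. Finally, Theorem 6 requires polynomially small $\epsilon$, so instance optimality for arbitrary statistics under $(\epsilon,\delta)$-DP with constant $\epsilon$ is not settled here.

## References

[1] K. Amin, A. Kulesza, A. Muñoz Medina, and S. Vassilvitskii. Bounding user contributions: A bias-variance trade-off in differential privacy. In *ICML*, 2019.

[2] H. Asi and J. C. Duchi. Near instance-optimality in differential privacy. arXiv:2005.10630, 2020.

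[3] A. Blum, C. Dwork, F. McSherry, and K. Nissim. Practical privacy: The SuLQ framework. In *PODS*, 2005.

[4] M. Bun, J. Ullman, and S. Vadhan. Fingerprinting codes and the price of approximate differential privacy. In *STOC*, 2014.

[5] E. Cohen and X. Lyu. The target-charging technique for privacy analysis across interactive computations. arXiv:2302.11044, 2023.

[6] T. Dick, A. Kulesza, Z. Sun, and A. T. Suresh. Subset-based instance optimality in private estimation. In *ICML*, 2023.

[7] R. Cummings and D. Durfee. Individual sensitivity preprocessing for data privacy. In *SODA*, 2020.

[8] M. Hardt and K. Talwar. On the geometry of differential privacy. In *STOC*, 2010.

[9] C. Dwork, F. McSherry, K. Nissim, and A. Smith. Calibrating noise to sensitivity in private data analysis. In *TCC*, 2006.

[10] C. Dwork and A. Roth. *The Algorithmic Foundations of Differential Privacy*. Now Publishers, 2014.

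[11] J. Fang, W. Dong, and K. Yi. Shifted inverse: A general mechanism for monotonic functions under user differential privacy. In *CCS*, 2022.

[12] V. Feldman and T. Zrnic. Individual privacy accounting via a Rényi filter. In *NeurIPS*, 2021.

[13] A. Ganesh and J. Zhao. Privately answering counting queries with generalized Gaussian mechanisms. In *FORC*, 2021.

[14] B. Ghazi, R. Kumar, and P. Manurangsi. On avoiding the union bound when answering multiple differentially private queries. In *COLT*, 2021.

[15] W. Hoeffding. Probability inequalities for sums of bounded random variables. *JASA*, 58(301), 1963.

[16] Z. Huang, Y. Liang, and K. Yi. Instance-optimal mean estimation under differential privacy. In *NeurIPS*, 2021.

[17] H. Kaplan, Y. Mansour, and U. Stemmer. The sparse vector technique, revisited. In *COLT*, 2021.

[18] E. Linder, S. Raskhodnikova, A. Smith, and T. Steinke. Privately evaluating untrusted black-box functions. In *STOC*, 2025.

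[19] Y. Liu, A. T. Suresh, W. Zhu, P. Kairouz, and M. Gruteser. Algorithms for bounding contribution for histogram estimation under user-level privacy. In *ICML*, 2023.

[20] S. P. Kasiviswanathan, K. Nissim, S. Raskhodnikova, and A. Smith. Analyzing graphs with node differential privacy. In *TCC*, 2013.

[21] F. McSherry and K. Talwar. Mechanism design via differential privacy. In *FOCS*, 2007.

[22] G. Tardos. Optimal probabilistic fingerprint codes. *JACM*, 55(2), 2008.

[23] H. To, K. Nguyen, and C. Shahabi. Differentially private publication of location entropy. In *SIGSPATIAL*, 2016. arXiv:1909.00882.

[24] R. J. Wilson, C. Y. Zhang, W. Lam, D. Desfontaines, D. Simmons-Marengo, and B. Gipson. Differentially private SQL with bounded user contribution. *PoPETs*, 2020.
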